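\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\title{A LEAST SQUARES PROOF OF RIEDEL'S IDENTITY\\
FOR RANK AUGMENTING MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Riedel's identity gives the Moore--Penrose inverse of
$A+(V_1+W_1)G(V_2+W_2)^*$ when $G$ is nonsingular, the columns of $V_1$
and $V_2$ lie in the column spaces of $A$ and $A^*$ respectively, and
$W_1$ and $W_2$ have full column rank and are orthogonal to those spaces.
A short proof is given. The associated least squares problem is triangular,
and three substitutions solve it and produce the formula. The matrix $A$ may
be rectangular. In regression with a constant term, the substitutions
compute the total response, the slopes and the intercept.
\end{abstract}

\noindent{\bf Key words.} Moore--Penrose inverse,
Sherman--Morrison--Woodbury identity, least squares

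\smallskip
\noindent{\bf AMS subject classifications.} 15A09, 65F20, 62J05

\bigskip

The Sherman--Morrison--Woodbury identity,
\begin{equation}
(A+X_1GX_2^*)^{-1}
=A^{-1}-A^{-1}X_1(G^{-1}+X_2^*A^{-1}X_1)^{-1}X_2^*A^{-1},
\end{equation}
updates the inverse of a nonsingular matrix; see [1] for its history.
Riedel [2] found a counterpart for singular $A$ and perturbations that
raise the rank. He proved it by checking the four Penrose conditions,
beginning with a nine-term expansion of the product of the matrix and its
proposed inverse. The rank one case goes back to Meyer [3]. Fill and
Fishkind [4] gave a related formula for sums whose ranks add, and
its operator versions are proved with oblique projections in [5,\,6].
When the perturbed matrix is invertible, the inverse has also been obtained
from a singular value decomposition and block inversion [7], and by an
algebraic verification over rings [8].

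In this note, we derive Riedel's formula by solving one least squares
problem. The answer need not be known in advance, no Penrose condition is
checked, and no second computation is needed on the adjoint side. Both
ingredients are old. Taking $y=GX_2^*x$ as an extra unknown is a standard
route to (1), and Udwadia and Kalaba [9] used least squares to reprove
Greville's recursion for appending a column. Our contribution is the
observation that, under Riedel's hypotheses, $y$ can be read off from the
right-hand side, after which the other unknowns follow by substitution.

Matrices are real or complex, and $|\cdot|$ is the Euclidean norm. As in
[2], $M(A)$ is the column space of $A$, $A^*$ is its conjugate transpose,
and $A^+$ is its Moore--Penrose inverse. Thus $AA^+$ is the orthogonal
projector onto $M(A)$, and $M(A^+)=M(A^*)$. For a matrix $W_i$ of full
column rank, we put $C_i\equiv W_i(W_i^*W_i)^{-1}$. Then $M(C_i)=M(W_i)$,
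$W_i^*C_i=I$, and $W_iC_i^*$ is the orthogonal projector onto $M(W_i)$.
Theorem 1 of [2] is the square case of the following statement.

\medskip
{\bf Theorem 1.} Let $A$ be an $m\times\ell$ matrix and $G$ a nonsingular
$k\times k$ matrix. Let $V_1,W_1$ be $m\times k$ and $V_2,W_2$ be
$\ell\times k$, where $W_1$ and $W_2$ have rank $k$ and
\[
M(V_1)\subset M(A),\quad M(W_1)\perp M(A),\quad
M(V_2)\subset M(A^*),\quad M(W_2)\perp M(A^*).
\]
Then $\Omega\equiv A+(V_1+W_1)G(V_2+W_2)^*$ satisfies
\begin{equation}
\Omega^+=A^+-C_2V_2^*A^+-A^+V_1C_1^*
+C_2(G^{-1}+V_2^*A^+V_1)C_1^* .
\end{equation}

Proof: For any matrix $\Omega$ and vector $b$, the vector $\Omega^+b$ is
the unique shortest $x$ among those that minimize $|\Omega x-b|$
(Penrose [10]). Write an arbitrary $x$ as the orthogonal sum
$x=u+C_2z+h$, with $u\in M(A^*)$, $z$ a $k$ vector, and
$h\perp M(A^*)+M(W_2)$. Then $Ax=Au$ and $(V_2+W_2)^*x=V_2^*u+z$, so
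\[
\Omega x=(Au+V_1y)+W_1y,\qquad\text{where } y\equiv G(V_2^*u+z).
\]
The two terms lie in the orthogonal subspaces $M(A)$ and $M(W_1)$. The
point of $M(A)\oplus M(W_1)$ nearest to $b$ is $AA^+b+W_1C_1^*b$, and
$\Omega x$ equals this point exactly when
\[
W_1y=W_1C_1^*b,\qquad Au=AA^+b-V_1y=AA^+(b-V_1y).
\]
Since $W_1$ is one-to-one, $A$ is one-to-one on $M(A^*)$, and $G$ is
nonsingular, these equations have the unique solution
\begin{equation}
y=C_1^*b,\qquad u=A^+(b-V_1y),\qquad z=G^{-1}y-V_2^*u .
\end{equation}
The minimizers are therefore the vectors $u+C_2z+h$ with these $u,z$ and
any $h$, and the shortest has $h=0$. Hence
\[
\Omega^+b=u+C_2z=(I-C_2V_2^*)A^+(I-V_1C_1^*)b+C_2G^{-1}C_1^*b,
\]
which is (2). \hfill$\Box$

\medskip
Remark: In [2] it is noted that the rank conditions on $G$ and $W_i$ can
be traded for four matrix equations. This variant follows from Theorem 1.
Keep the four subspace conditions, allow $G$ and $W_i$ to have any rank,
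and interpret $C_i$ as $W_i(W_i^*W_i)^+$. Then
$E_i\equiv W_i^*C_i=C_i^*W_i$ is the orthogonal projector onto
$M(W_i^*)$, and the four equations are
\[
GE_2G^+C_1^*=C_1^*,\quad C_2G^+E_1G=C_2,\quad
GE_2V_2^*=GV_2^*,\quad V_1E_1G=V_1G .
\]
Write $E_i=U_iU_i^*$ with $U_i^*U_i=I$, and set $\hat V_i=V_iU_i$,
$\hat W_i=W_iU_i$ and $\hat G=U_1^*GU_2$. Each $\hat W_i$ has full column
rank, and $C_i=\hat C_iU_i^*$. The last two equations and $W_iE_i=W_i$
show that replacing $G$ by $E_1GE_2$ does not change $\Omega$, so the
hatted matrices define the same $\Omega$. The first two give
$GE_2G^+E_1=E_1$ and $E_2G^+E_1G=E_2$, so $U_2^*G^+U_1$ is a two-sided
inverse of $\hat G$. Theorem 1 for the hatted matrices is then (2) with
$G^+$ in place of $G^{-1}$.

\medskip
The factored form in the last line of the proof appears, for invertible
$\Omega$, in [7, Remark 1]. The proof also shows that
$M(\Omega)=M(A)\oplus M(W_1)$, so the perturbation raises the rank by
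exactly $k$. The other two theorems of [2] are special cases. For the
first, take $A=A^*$, $V_1=V_2$ and $W_1=W_2$.

\medskip
{\bf Theorem 2.} Let $A$ be Hermitian and $G$ nonsingular of order $k$.
Let $V$ and $W$ have $k$ columns, with $M(V)\subset M(A)$,
$M(W)\perp M(A)$ and $W$ of rank $k$. With $C\equiv W(W^*W)^{-1}$,
\begin{equation}
\bigl(A+(V+W)G(V+W)^*\bigr)^+=(I-CV^*)A^+(I-VC^*)+CG^{-1}C^* .
\end{equation}

For the second, take $k=1$ and $G=1$, so that $C_i=w_i/|w_i|^2$. The
assumption in [2] that $w_1$ and $w_2$ are parallel is not needed.

\medskip
{\bf Theorem 3.} Let $v_1\in M(A)$ and $v_2\in M(A^*)$, and let
$w_1\perp M(A)$ and $w_2\perp M(A^*)$ be nonzero. Then
$\Omega\equiv A+(v_1+w_1)(v_2+w_2)^*$ satisfies
\begin{equation}
\Omega^+=A^+-\frac{w_2v_2^*A^+}{|w_2|^2}-\frac{A^+v_1w_1^*}{|w_1|^2}
+(1+v_2^*A^+v_1)\frac{w_2w_1^*}{|w_1|^2|w_2|^2}.
\end{equation}

The steps (3) have a familiar meaning in the centering problem that
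motivated [2]. Let $D$ be a real $n\times\ell$ data matrix whose rows have
mean $\bar d^{\,T}$. Let $\tilde D=D-{\bf 1}\bar d^{\,T}$ be the centered
matrix, where ${\bf 1}$ is the vector of ones, and let
$S=\tilde D^T\tilde D$. Split $\bar d=v+w$ with $v\in M(S)$ and
$w\perp M(S)$. We assume $w\ne0$, which holds, for example, when one
column of $D$ is a nonzero constant. Then
\[
D^TD=S+n(v+w)(v+w)^T
\]
satisfies the hypotheses of Theorem 2, with $G=n$ and $C=c\equiv w/|w|^2$.

For a response vector $t$ with mean $\bar t$, the shortest vector of least
squares coefficients is $(D^TD)^+b$, where
$b=D^Tt=\tilde D^Tt+n\bar t\,\bar d$. Because $\tilde Dc=0$,
$c^T\bar d=1$ and $S^+w=0$, the steps (3) become
\[
y=n\bar t,\qquad u=S^+\tilde D^Tt,\qquad z=\bar t-\bar d^{\,T}u ,
\]
and the coefficient vector is $u+zc$. Here $y$ is the total response and
$u$ holds the slopes of the centered regression. Since $Dc={\bf 1}$, the
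number $z$ is the intercept.

In summary, Riedel's identity is back substitution in a triangular least
squares problem. Once $V_i$ and $C_i$ are known, (3) computes $\Omega^+b$
with one application of $A^+$ and one $k\times k$ solve with $G$, without
forming $\Omega^+$.

\bigskip
\begin{center}
{\bf REFERENCES}
\end{center}
\begin{enumerate}
\item W.W. Hager, ``Updating the inverse of a matrix'',
{\it SIAM Review}, {\bf 31}, p.~221, (1989).
\item K.S. Riedel, ``A Sherman--Morrison--Woodbury identity for rank
augmenting matrices with application to centering'',
{\it SIAM J. Matrix Anal. Appl.}, {\bf 13}, p.~659, (1992);
arXiv:1803.10405.
\item C.D. Meyer, ``Generalized inversion of modified matrices'',
{\it SIAM J. Appl. Math.}, {\bf 24}, p.~315, (1973).
\item J.A. Fill and D.E. Fishkind, ``The Moore--Penrose generalized
inverse for sums of matrices'', {\it SIAM J. Matrix Anal. Appl.},
{\bf 21}, p.~629, (1999).
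\item M.L. Arias, G. Corach and A. Maestripieri, ``Range additivity,
shorted operator and the Sherman--Morrison--Woodbury formula'',
arXiv:1409.1958, (2014).
\item M. Djiki\'c, G. Fongi and A. Maestripieri, ``The minus order and
range additivity'', arXiv:1701.00476, (2017).
\item S. Eriksson and J. Nordqvist, ``Inverting the sum of two singular
matrices'', {\it Results Appl. Math.}, {\bf 22}, 100463, (2024);
arXiv:2403.16896.
\item J. \"Oinert, ``Invertibility of structured perturbations of singular
matrices over unital rings'', arXiv:2610.01948, (2026).
\item F.E. Udwadia and R.E. Kalaba, ``An alternative proof of the Greville
formula'', {\it J. Optim. Theory Appl.}, {\bf 94}, p.~23, (1997).
\item R. Penrose, ``On best approximate solutions of linear matrix
equations'', {\it Proc. Cambridge Philos. Soc.}, {\bf 52}, p.~17, (1956).
\end{enumerate}
\end{document}
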